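\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\guess}{\mathrm{guess}}
\newcommand{\Hyb}{\mathsf{Hyb}}
\newcommand{\Y}{\mathcal{Y}}

\title{Information Theoretically Secure Databases\\ with a Logarithmic Trusted Core}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a processor with logarithmically many private bits can keep an arbitrary database information theoretically secret inside a memory that a virus is free to read. The virus sees every access that the processor makes, and reads $q$ cells of its own choice in each step. It keeps $r$ bits of state, and sends $r$ bits to an unbounded adversary during each re-randomization of the memory. The parameters $q$ and $r$ may be arbitrarily large. To store $s$ bits with error $2^{-\lambda}$ per step, we use $n=O(qs(r+s+\lambda+\log q))$ bits of exposed memory and $O(\lambda+\log n)$ private bits. The guarantee holds for adversarially chosen data. It covers initialization, accesses and the re-randomizations themselves, and it survives disclosure of the key after shutdown.

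Re-randomizing databases were introduced by Valiant and Valiant. Their system needs more trusted storage than the data occupies, must re-randomize out of the virus's sight, and is secure only between accesses. Against their virus, which sees all of memory at once, Shannon's bound makes large trusted storage unavoidable. Our result shows that any bound on the speed of the virus suffices to remove all three limitations, at polynomial cost. It gives bounded-storage encryption with a short key for data at rest, where the adversary can reread the ciphertext.

The construction re-randomizes two regions of memory at different speeds. The proof restricts the slow region to a random set of cells. This gives each short stretch of the execution the product structure of a two-party protocol, and it avoids any need for new branching program lower bounds.
\end{abstract}

\section{Introduction}

Sensitive records spend most of their lifetime in storage, on machines that may be infected for months before anyone notices. The usual defense is to encrypt the memory under a short key held in a small piece of trusted hardware. That defense rests on unproved hardness assumptions, and whatever is copied today can be attacked with future algorithms. We ask whether a small trusted processor can protect a large memory unconditionally.

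Valiant and Valiant~\cite{VV} proposed an unconditional defense, the \emph{re-randomizing database}. Each stored bit is the parity of a few secret cells in a long random string, and the string is redrawn before a virus can send out much information about it. Their system has three limitations. The secret addresses must be kept in trusted storage, and they take more room than the data. The redrawing must be computed where the virus cannot watch. Finally, a virus that observes an access learns the addresses involved. The first limitation is the most serious, since a party with that much trusted storage could keep the data there.

It also has a fundamental cause. When the trusted state is shorter than the data, a snapshot of the memory carries information about the data~\cite{Sha}, and a virus that can examine a whole snapshot can expose this with a one-bit message. It is not clear that limiting the virus's storage helps, because a stored ciphertext can be read again and again. We show that it does help, provided that the virus's speed is bounded too.

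\begin{definition}\label{def:model}
A \emph{database machine} has a memory of $n$ one-bit cells, initially zero, and a \emph{core} with $m$ bits of private registers and private coins. In each \emph{step} the core reads a cell, writes a cell, or idles. It maintains an array $M$ of $s$ words of $w$ bits, and serves read and write operations on $M$ over a private channel at fixed times. Time is divided into \emph{periods}, one for each re-randomization.

An \emph{$(r,q)$-adversary} has unlimited computation and storage, and controls a \emph{virus} with $r$ bits of state. In every step:
\begin{enumerate}
\item The adversary gives the virus instructions of any length.
\item The virus sees the type, address and value of the core's access, and adaptively reads up to $q$ cells.
\item The virus replaces its state by an arbitrary function of its instructions, its old state and what it has just seen. If the instructions ask for one, it also sends the adversary a bit computed from the same information.
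\end{enumerate}
The adversary may ask for at most $r$ bits in each period.
\end{definition}

For every $r$ and $q$ we build a machine, with a core of logarithmic size, whose memory no $(r,q)$-adversary can distinguish from random noise. The adversary may choose all of the data and all of the operations. The virus may have room for more bits than the database contains, may send out that many bits in every period, and has time in every period to read the entire memory many times.

The main idea is to use two regions of memory. A large \emph{slow} region holds random strings, from which we extract pads for the data. A small \emph{fast} region holds the padded data and the extractor seeds, and is continually re-encrypted under the core's key. Each region on its own is uniformly random, so neither offers anything against which to test a guess at the key. The redundancy guaranteed by Shannon's argument appears only when the two are examined together. But the fast region is too large for the virus to remember, and it is replaced before the virus can read more than a small fraction of the slow one.

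Our implementation requirements are those of Definition~\ref{def:model}. The core must not leak, the virus must be unable to stall it, and the virus's outgoing communication must be metered, including any information carried by timing. The virus's writable storage is limited to $r$ bits, so it cannot write to the database.

The result establishes feasibility and is far from practical. The memory is at least quadratic in $s$, an operation takes $O(n)$ steps, and a period takes $O(sn)$ steps. The system of~\cite{VV} has much cheaper accesses and tolerates a much higher rate of communication. Some of this cost is inherent: with a small core, an operation must take time nearly linear in $r$ (Observation~\ref{obs:shannon}). We leave open whether memory nearly linear in $s$ suffices, and whether the core needs any secret at all.

\section{Related Work}

In Maurer's bounded-storage model~\cite{Mau}, a short key can encrypt many long messages with everlasting security~\cite{ADR,Lu,Vad}. Later work obtains such schemes from time-space lower bounds for learning~\cite{Raz}, and studies honest parties who stream long messages using little memory~\cite{GZ,DQW}. Security in this line of work depends on the randomizer or the ciphertext passing by and then being gone. A database must keep everything needed for decryption. Our fast region uses the extractor-based encryption of Lu~\cite{Lu} and Vadhan~\cite{Vad}, and our outer hybrid argument follows~\cite{Lu,VV}. The new difficulty is that the virus always has access to ciphertexts whose plaintext is much longer than the key.

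Dziembowski's forward-secure storage~\cite{Dzi} and incompressible encryption~\cite{GWZ} let the adversary compress a stored ciphertext arbitrarily, as~\cite{VV} does. They need either a key as long as the data or computational assumptions. Entropic security~\cite{RW,DS} permits short keys when the message has high entropy. We use the idea behind it, that a random plaintext gives no way to test a key, although our data may be known to the adversary in full.

A small trusted processor with an observed memory is the setting of Goldreich and Ostrovsky's software protection~\cite{GO}. Information theoretic oblivious RAM~\cite{Ajt10,DMN} hides the addresses that are accessed, and leaves the contents of the cells to be hidden by other means. Dziembowski, Kazana and Wichs~\cite{DKW} consider a space-bounded virus with a narrow channel to a large outside adversary. They need no trusted core, but their security proof is in the random oracle model.

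Leakage-resilient storage and computation~\cite{DDV,DLWW,IS} commonly divide the state into parts that leak separately, or with bounded communication between them. Recently Dziembowski and Faust~\cite{DF} obtained unconditional security under continual leakage from two such parts, with no leak-free component in the refresh. These results are incomparable with ours. We trust $O(\lambda+\log n)$ bits completely, but we assume no partition of the remaining state, and the virus may interleave reads from anywhere in memory.

Finally, our virus is a branching program, and this presents a barrier. Suppose that a machine with a small core and a polynomial-time decoder leaves its memory unchanged for $\Omega(n)$ steps. Its security then implies that an $\mathsf{NP}$ question, whether some core state decodes this memory to a given array, has no branching program of width $2^r$ and length $o(qn)$. The published lower bounds for explicit decision problems exceed linear length by at most polylogarithmic factors; see~\cite{Ajt05,BSSV}. We handle arbitrary $q$ by keeping a small part of the input changing. From that literature we borrow the method of fixing most variables to expose combinatorial rectangles.

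\section{Security at All Times via Two-Speed Re-Randomization}\label{sec:system}

The system uses one standard hash family~\cite{AGHP}. Logarithms are to base 2. For an input $x\in\bits^N$ and a key $(\alpha,\xi)\in\mathbb{F}_{2^a}^2$, the \emph{polynomial hash} with output length $g\le a$ is
\[
\text{the first $g$ bits of}\quad \xi\cdot\sum_{i=1}^N x_i\,\alpha^{N-i}.
\]
Horner's rule evaluates it in one pass over $x$ with $O(a)$ bits of storage.

Given positive integers $s,w,q,r,\lambda$, set
\begin{gather*}
\mu=\lambda+\lceil\log s\rceil+3,\qquad L=8(r+sw+\mu),\qquad K=2^{10}(q+1),\\
g=2a+w,\qquad N=4L+g,\qquad \ell=KsN,
\end{gather*}
where $a$ is the least positive integer with $a\ge w+2\mu+\log\ell$. It exists because $\ell$ is linear in $a$. Let $a'=\lceil g+2\mu+\log N\rceil$. We use two polynomial hashes:
\[
h_z:\bits^\ell\to\bits^w\quad(z\in\mathbb{F}_{2^a}^2),\qquad
H_c:\bits^N\to\bits^g\quad(c\in\mathbb{F}_{2^{a'}}^2).
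\]
The core's only long-term secret is the key $c$.

\begin{center}
\fbox{\parbox{6.1in}{
\textsc{The Two-Speed Database}\medskip

\textbf{Memory:}
\begin{itemize}
\item The \emph{slow region} has two rows of $\ell$ cells, forming $\ell$ \emph{columns}. In period $p$, a uniformly random string $B_p$ is written into row $p\bmod 2$.
\item The \emph{fast region} has $s$ \emph{slots}. Slot $j$ holds a \emph{block} $(R,y)\in\bits^N\times\bits^g$, which represents the \emph{record}
\[
y\oplus H_c(R)=\big(z_j,\ M_j\oplus h_{z_j}(B)\big).
\]
Here $B$ is one of the strings in the slow region. We say that $B$ \emph{masks} word $j$.
\end{itemize}

\textbf{Rounds:} The core visits the slots cyclically, one per \emph{round}. A \emph{sweep} consists of $s$ rounds, on slots $1,\dots,s$. In a round, the core
\begin{enumerate}
\item spends $3N$ steps scanning the slow region, or idles for that long;
\item reads the slot, recovers the record, and makes any change called for below;
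\item overwrites $R$ with a fresh random $R'$, and then overwrites $y$ with $H_c(R')\oplus\text{record}$.
\end{enumerate}

\textbf{Initialization (period 0):} Draw $c$ uniformly and write $B_0$. Make one sweep, choosing each record uniformly at random.\medskip

\textbf{Access and maintenance (period $p\ge1$):} The period has \emph{cycles} $i=0,\dots,s$. Each cycle has $K+2$ sweeps and serves one operation, possibly a dummy read. The operation is submitted at the start of the cycle and answered at the end. Let $j^*$ be the word it concerns.
\begin{itemize}
\item In the first sweep, copy $z_{j^*}$ into the registers, and also $z_i$ if $i\ge1$.
\item In the next $K$ sweeps, scan the columns, $N$ per round, with three steps per column. Write the column's bit of $B_p$ if $i=0$, and otherwise idle; then read both cells. Along the way, hash $B_{p-1}$ and $B_p$ under the copied seeds.
\item In the last sweep, on reaching slot $j^*$, unmask the word, perform the operation and mask the word again. If $i\ge1$, on reaching slot $i$, add $h_{z_i}(B_{p-1})\oplus h_{z_i}(B_p)$ to the masked word. If $i=j^*$, do these in the order given.
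\end{itemize}

\textbf{Shutdown (the last period):} Make one sweep that writes uniformly random blocks.
}}
\end{center}

\subsection{Correctness and Cost}

Initialization produces independent uniform seeds $z_j$, which never change, and a uniformly random array, which users may then overwrite. At the start of period $p\ge1$, every word is masked by $B_{p-1}$, so the other row may be overwritten. Cycle $i\ge1$ moves word $i$ to $B_p$. The core therefore knows from its clock which string masks each word, and every answer is correct. The scan fits in its $K$ sweeps because $\ell=KsN$. The sequence of addresses accessed depends only on the time.

Increasing $r$ only strengthens the adversary, so we may assume that $r\ge sw+\lambda+\log q$. Then $N=O(r)$, and
\[
n=2\ell+s(N+g)=O(qsr).
\]
A round takes $3N+2(N+g)\le7N$ steps, so a cycle takes $O(n)$ steps. The core holds $c$ and a constant number of records, hash accumulators and counters. These occupy $O(w+\lambda+\log n)$ bits, and each step takes time polynomial in that quantity.

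\subsection{Security Guarantees}

We first record what cannot be achieved, using Shannon's counting argument~\cite{Sha}.

\begin{observation}\label{obs:shannon}
Consider any database machine that always answers correctly and has $sw\ge m+2$. Let $k=\lceil(m+2)/w\rceil$. Suppose that (i) $q\ge n$, or (ii) $r\ge n$, or (iii) the machine serves $k$ consecutive reads within $r/(\lceil\log n\rceil+3)$ steps. Then there are two arrays that an $(r,q)$-adversary, who is not shown the operations or their answers, can distinguish with advantage at least $3/4$ after receiving one bit.
\end{observation}

\begin{proof}
A user writes the array and then reads its first $k$ words. In case (i) the virus reads the whole memory in one step, after the writes. In case (ii) it maintains a copy of the memory. In case (iii) it records the core's accesses during the reads. Since answers are always correct, in each case the virus's observation and the state of the core just before the reads determine the first $k$ words. At most $2^m$ values of those words are therefore consistent with the observation.

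Draw two independent uniform arrays, and let the virus report whether the first is consistent. It always is if the first array is stored. If the second is stored, this happens with probability at most $2^{m-kw}\le1/4$. Some fixed pair of arrays does at least as well as the average.
\end{proof}

So a small core requires bounds on both the speed and the storage of the virus. With the user's key in place of the core's state, case (i) also shows that the sublinear keys suggested in~\cite[Section 4.1]{VV} cannot be secure against the virus considered there.

To state the main result, fix the number of periods, and let $T$ be the total number of steps. In the \emph{real experiment}, an $(r,q)$-adversary attacks the two-speed database from the first step of initialization onward. It chooses every operation adaptively and is told every answer. After shutdown it also receives the entire memory, the state of the virus and the key $c$. Its \emph{view} consists of its coins and everything that it receives.

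The \emph{ideal experiment} has the same schedule of accesses, but every write stores a fresh uniform bit. Operations are answered from an array, initially uniform, that is kept outside the machine. The key $c$ is drawn and never used. In this experiment the memory has no connection with the data.

\begin{theorem}\label{thm:main}
Let $s,w,q,r,\lambda$ be positive integers with $r\ge sw+\lambda+\log q$. The two-speed database stores $s$ words of $w$ bits using $n=O(qsr)$ bits of memory and a core of $O(w+\lambda+\log n)$ bits. It serves each operation in $O(n)$ steps, and always answers correctly. For every $(r,q)$-adversary, the views in the real and ideal experiments are within statistical distance $T\cdot2^{-\lambda}$.
\end{theorem}

For example, take $w=1$, $\lambda=\lceil\log^2s\rceil$ and $q=r=s^{100}$. A core of $O(\log^2s)$ bits then protects $s$ bits for any polynomial length of time, with negligible error. The virus is $s^{100}$ times faster than the core and has $s^{100}$ bits of storage. For a fixed polynomial lifetime and inverse polynomial error, $O(\log s)$ private bits suffice.

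We prove Theorem~\ref{thm:main} in Section~\ref{sec:proof}.

\section{Extension to Multiple Users and General Computation}

Theorem~\ref{thm:main} lets the adversary choose the operations, so it applies however they are generated.

\begin{corollary}
Suppose that some operations come from honest users, following arbitrary strategies, and the rest from users controlled by an $(r,q)$-adversary. Up to statistical distance $T2^{-\lambda}$, the adversary's view can be simulated from the answers to its own operations.

Likewise, the core can run any random-access program with $s$ words of memory and $O(w+\log s)$ bits of registers, with slowdown $O(n)$. For any two private inputs on which the program runs equally long, the adversary's views are within distance $2T2^{-\lambda}$.
\end{corollary}

\begin{proof}
Regard the honest users, or the program, as part of a larger $(r,q)$-adversary, and apply Theorem~\ref{thm:main}. In the ideal experiment the memory and the key are independent noise, which a simulator can generate for itself.
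\end{proof}

Thus the addresses and types of the honest operations are hidden along with their contents. This gives the secrecy sought in software protection~\cite{GO}, against our class of observers, without one-way functions or random oracles.

\section{Extension to Viruses of Unbounded Speed}

Observation~\ref{obs:shannon} rules out a small core for arbitrary data when the virus sees the whole memory at once. For uniformly random data, the fast region alone is enough.

Omit the slow region and the first part of each round. Set $g=w$ and $N=3r+w+2\mu$, and define $H_c$ as before from these values. The first sweep stores records $Z_1,\dots,Z_s\in\bits^w$, later sweeps re-encrypt them, and the last sweep is the shutdown. Each sweep counts as a period. The core can serve a private read during any sweep without changing its accesses.

\begin{theorem}\label{thm:random}
Let $Z=(Z_1,\dots,Z_s)$ be uniform, and suppose that the adversary is given neither $Z$ nor the answers to reads. For every $q$, including $q\ge n$, and every $(r,q)$-adversary, the pair $(Z,\mathrm{view})$ is within distance $T2^{-\lambda}$ of a pair in which the view is independent of $Z$. The memory has $n=O(s(r+w+\lambda+\log s))$ bits and the core has $O(w+\lambda+\log n)$ bits.
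\end{theorem}

A user who holds a one-time pad can store her padded data in this way. The data then stays secret even if her pad and the core's key are both disclosed after shutdown. For static data, this recovers everlasting security against the full-view virus of~\cite{VV}, with no trusted table of addresses and no hidden re-randomization. The proof appears at the end of the next section.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We begin with an outline. We replace the blocks by uniform strings one at a time, oldest first. Consider the oldest block $(R,y)$ that is still real, and the window of time that $R$ spends in memory. Little information about $R$ survives the window, so we would like to conclude that $H_c(R)$ looks uniform. This requires the virus's behavior in the window to be independent of $c$, and it is not. The virus sees $s-1$ other real blocks, and these together with the slow region and the known data typically determine $c$.

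We therefore study a \emph{free} experiment, in which all the blocks of the window are uniform and the virus's behavior is independent of $c$. Each of the two hybrids that we must compare is this experiment conditioned on the fast and slow regions being consistent. That event is exponentially unlikely, so conditioning on it directly would lose too much. We show that the conditioning can be imitated by resampling, after the window, the seeds and some slow cells that nobody touched during it. Resampling is a randomized map, so it cannot increase the distance between the two cases.

\subsection{Hashing and Resampling}

We write $\Delta$ for statistical distance, and $U$ for a uniform variable on the appropriate set, independent of everything else. Let
\[
\guess(X\mid V)=\sum_v\max_x\Pr[X=x,\ V=v]
\]
be the best probability of guessing $X$ from $V$. If $V'$ takes at most $k$ values for each value of $V$, then the definition gives
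\begin{equation}\label{eq:chain}
\guess(X\mid V,V')\le k\cdot\guess(X\mid V).
\end{equation}

The first lemma is a standard form of the leftover hash lemma~\cite{ILL,DORS}. Both $h$ and $H$ meet its condition on the field size.

\begin{lemma}\label{lem:hash}
Let $f_\kappa:\bits^{N_0}\to\bits^{g_0}$ be the polynomial hash over $\mathbb{F}_{2^{a_0}}$, where $a_0\ge g_0+2\mu+\log N_0$. Suppose that $\kappa$ is uniform and independent of $(X,V)$, and that $\guess(X\mid V)\le2^{-g_0-2\mu}$. Then
\[
\Delta\big((V,\kappa,f_\kappa(X)),\ (V,\kappa,U)\big)\le2^{-\mu}.
\]
\end{lemma}

\begin{proof}
The polynomials of two distinct inputs agree at fewer than $N_0$ points $\alpha$. At any other $\alpha$, their difference times $\xi$ is uniform. The two inputs therefore collide with probability at most $2^{-g_0}+N_02^{-a_0}$.

Condition on $V=v$, and let $\gamma_v$ be the largest probability of a value of $X$. The collision probability of $(\kappa,f_\kappa(X))$ is at most $2^{-2a_0}(\gamma_v+2^{-g_0}+N_02^{-a_0})$. By Cauchy--Schwarz, its distance from uniform is at most $\frac12\sqrt{2^{g_0}(\gamma_v+N_02^{-a_0})}$. Now average over $v$, using concavity and $\E\,\gamma_V=\guess(X\mid V)$.
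\end{proof}

The second lemma replaces conditioning by resampling.

\begin{lemma}\label{lem:resample}
Let $\omega$ and $\phi$ be independent random variables on finite sets. Let $\pi=\pi(\omega,\phi)$ be a function each of whose level sets $\{\pi=v\}$ is a product $A_v\times F_v$. Let $Y=Y(\omega)$ and $D=D(\phi)$ take values in a finite set $\Y$, with $D$ uniform.

Draw $(\omega,\phi)$, and let $v$ and $d$ be the resulting values of $\pi$ and $D$. Then draw $\omega'$ from the distribution of $\omega$ conditioned on $\omega\in A_v$ and $Y(\omega)=d$, setting $\omega'=\bot$ if this event has probability zero. The distribution of $(\pi,\omega',\phi)$ is within distance
\[
\Delta\big((\pi,Y),(\pi,U)\big)+\Delta\big((\pi,D),(\pi,U)\big)
\]
of the distribution of $(\pi,\omega,\phi)$ conditioned on $Y=D$.
\end{lemma}

\begin{proof}
Let $\nu_v(d)=\Pr[Y=d\mid\omega\in A_v]$. By independence and the product structure, this equals $\Pr[Y=d\mid\pi=v]$. Let $P$ be the resampled distribution and $P^*$ the conditioned one. Apart from outcomes with $\omega'=\bot$, both are supported on triples $(v,x,f)$ with $(x,f)\in A_v\times F_v$ and $Y(x)=D(f)$. On these triples,
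\[
P(v,x,f)=\frac{\Pr[\phi=f]\,\Pr[\omega=x]}{\nu_v(D(f))},\qquad
P^*(v,x,f)=|\Y|\,\Pr[\phi=f]\,\Pr[\omega=x].
\]
The second formula uses $\Pr[Y=D]=1/|\Y|$. Hence $P^*/P=|\Y|\,\nu_v(D(f))$. This also holds when $\omega'=\bot$, where both sides are zero. Writing $x_+=\max(x,0)$, we obtain
\[
\Delta(P,P^*)=\E_P\big(1-P^*/P\big)_+=\E\big(1-|\Y|\,\nu_\pi(D)\big)_+.
\]
The last integrand lies in $[0,1]$, so replacing $D$ by $U$ changes the expectation by at most $\Delta((\pi,D),(\pi,U))$. After that replacement, the expectation is $\E\sum_d(1/|\Y|-\nu_\pi(d))_+=\Delta((\pi,Y),(\pi,U))$.
\end{proof}

\subsection{Hybrids and Windows}

The records of the first sweep are uniform. The initial array is therefore uniform and independent of the key, the seeds, and all the random strings written to memory. We may draw it first and include it among the adversary's coins, which can only help the adversary. Everything the adversary knows during the run is then determined by its coins and the bits sent so far.

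Number the rounds $t=1,2,\dots$. Let $j(t)$ be the slot visited in round $t$, and let $(R_t,y_t)$ be the block written there. At the end of that round, let $M^t$ be the value of word $j(t)$, and let $B_{p(t)}$ be the string that masks it. For a shutdown round, use the value and the mask in force just before shutdown. The adversary's knowledge at the start of round $t$ determines $M^t$. Define $Y_t$ and $e_t$ by
\begin{equation}\label{eq:block}
Y_t=\big(z_{j(t)},\ h_{z_{j(t)}}(B_{p(t)})\big),\qquad y_t=e_t\oplus(0,M^t).
\end{equation}
In the real experiment, $e_t$ is fresh and uniform in the shutdown rounds. In every other round,
\begin{equation}\label{eq:real}
e_t=H_c(R_t)\oplus Y_t.
\end{equation}
Since the schedule of accesses is fixed, these formulas describe the experiment without reference to the core's registers.

Let $\Hyb_\tau$ be the same experiment, except that $e_1,\dots,e_\tau$ are fresh and uniform. Then $\Hyb_0$ is the real experiment. When $\tau$ is the last round before shutdown, $\Hyb_\tau$ is the ideal experiment. There are at most $T$ rounds, so it suffices to show that the views in $\Hyb_{\tau-1}$ and $\Hyb_\tau$ are within distance $2^{-\lambda}$.

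Fix a round $\tau$ before shutdown, and let $p$ be its period. The \emph{window} runs from the start of round $\tau$ to the end of the step that writes the last bit of $R_{\tau+s}$. Let $W=\{\tau,\dots,\tau+s-1\}$. Say that a column is \emph{touched} if the core or the virus accesses either of its cells during the window. We use three facts about the schedule.

\begin{enumerate}
\item[(W1)] The strings $y_t$ written in the window are those with $t\in W$, and they lie in distinct slots. At the end of the window, $R_\tau$ has been completely overwritten.
\item[(W2)] The window lies within period $p$ and the first sweep of period $p+1$. No mask changes in that sweep, so $p(t)\in\{p-1,p\}$ for every $t\in W$. When $p=0$, let $B_{-1}$ be an unused uniform string.
\item[(W3)] At most $(q+1)\cdot7N(s+1)\le14(q+1)sN\le\ell/64$ columns are touched.
\end{enumerate}

For the analysis only, choose a uniformly random set $\Lambda$ of $L$ columns, which we call \emph{live}. Let $X\in\bits^{2L}$ consist of the bits of $B_{p-1}$ and $B_p$ in the live columns. Introduce auxiliary strings $u_t\in\bits^g$ for $t\in W$. We divide the randomness into three parts:
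\begin{align*}
\Theta&=\big(\Lambda,\ \text{the adversary's coins},\ (R_t,e_t)_{t<\tau},\ \text{all bits of all the strings $B_{p'}$ except $X$}\big),\\
\omega&=(X,\ z_1,\dots,z_s),\\
\phi&=\big(c,\ (R_t)_{\tau\le t\le\tau+s},\ (e_t)_{t\in W},\ (u_t)_{t\in W}\big).
\end{align*}
The variable $\Theta$ has the same distribution in the two hybrids. In the \emph{free experiment}, we draw $\Theta$ from this distribution and draw $\omega$ and $\phi$ uniformly and independently. We then run to the end of the window, writing $y_t=e_t\oplus(0,M^t)$ as in~\eqref{eq:block}. This run does not depend on $c$, on the $z_j$, or on the $u_t$.

Let $Y=(Y_t)_{t\in W}$, which is a function of $(\Theta,\omega)$. Define $D^0=(D^0_t)_{t\in W}$ by
\[
D^0_t=\begin{cases}e_t\oplus u_t&\text{if $t$ is a shutdown round,}\\ e_t\oplus H_c(R_t)&\text{otherwise.}\end{cases}
\]
Let $D^1$ equal $D^0$, except that $D^1_\tau=e_\tau\oplus u_\tau$. Each $D^b$ is a function of $\phi$ and is uniformly distributed.

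The $e_t$ with $t\in W$ are uniform and independent of all the other variables. Conditioning on $Y=D^b$ therefore leaves the distribution of the other variables unchanged, and sets each $e_t$ to $H_c(R_t)\oplus Y_t$ or to $u_t\oplus Y_t$. The former is the real value~\eqref{eq:real}, and the latter is fresh and uniform. So, for each value of $\Theta$ and each $b\in\bits$,
\begin{equation}\label{eq:conditioned}
\text{the free experiment conditioned on $Y=D^b$ is $\Hyb_{\tau-1+b}$, up to the end of the window.}
\end{equation}

\subsection{A Window Reveals Little About Either Region}

All probabilities in this subsection refer to the free experiment. We summarize the run by $\pi=(\pi_0,\pi_1,\pi_2)$, where
\begin{itemize}
\item $\pi_0$ consists of the bits sent before the window and the virus's state at its start;
\item $\pi_1$ lists the touched live columns, with the two bits of $X$ in each;
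\item $\pi_2$ consists of the bits sent during the window and the virus's state at its end.
\end{itemize}

\begin{lemma}\label{lem:product}
Fix $\Theta$. Then $\pi_0$ is a function of $X$ with at most $2^{3r}$ values, and $\pi$ has at most $2^{6r}5^L$ values. Every level set of $\pi$ is the product of a set of values of $\omega$ and a set of values of $\phi$.
\end{lemma}

\begin{proof}
The run before the window is determined by $X$, and its part before period $p-1$ does not depend on $X$. At most $2r$ further bits are sent before the window. The adversary decides when bits are sent, so the possible sequences are leaves of a binary tree of depth at most $2r$. Counting the $r$ bits of state, $\pi_0$ has at most $2^{3r}$ values. By (W2), the same bound holds for $\pi_2$ once $\pi_0$ is fixed. Each live column is either untouched or has one of four values, so $\pi_1$ has at most $5^L$ values.

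At the start of the window, $\pi_0$ determines the adversary's knowledge and the virus's state. By~\eqref{eq:block}, it also determines the fast region. Given $\pi_0$ and $\phi$, we can therefore simulate the window by a decision tree on $X$, which asks for the two bits of a live column when that column is first touched. Thus $\pi=(v_0,v_1,v_2)$ if and only if both of the following hold:
\begin{itemize}
\item $\pi_0(X)=v_0$, and $X$ agrees with the values listed in $v_1$;
\item the tree for $(v_0,\phi)$, when answered according to $v_1$, asks for exactly the columns in $v_1$ and produces $v_2$.
\end{itemize}
The first condition involves only $\omega$, and the second only $\phi$.
\end{proof}

On the fast side, the summary is too short to describe any one $R_t$. For $t\in W$, let $V_t$ consist of $\Theta$, $\pi$, and all components of $\phi$ other than $c$, $R_t$ and $u_t$.

\begin{lemma}\label{lem:fast}
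For every $t\in W$,
\begin{equation}\label{eq:swap}
\Delta\big((V_t,c,H_c(R_t)),\ (V_t,c,u_t)\big)\le2^{-\mu}.
\end{equation}
Moreover, $\Delta\big((\Theta,\pi,D^b),(\Theta,\pi,U)\big)\le s2^{-\mu}$ for each $b\in\bits$.
\end{lemma}

\begin{proof}
The string $R_t$ is uniform and independent of the part of $V_t$ other than $\pi$. By~\eqref{eq:chain} and Lemma~\ref{lem:product},
\[
\guess(R_t\mid V_t)\le2^{6r}\,5^L\,2^{-N}\le2^{6r-L-g}\le2^{-g-2\mu}.
\]
The run ignores $c$ and $u_t$, so this pair is uniform and independent of $(R_t,V_t)$. Lemma~\ref{lem:hash} now gives~\eqref{eq:swap}.

For the second claim, change the entries $e_t\oplus H_c(R_t)$ of $D^b$ to $e_t\oplus u_t$, one at a time. When entry $t$ is changed, $\Theta$, $\pi$ and all the other entries are functions of $(V_t,c)$. By~\eqref{eq:swap}, each change costs at most $2^{-\mu}$. The final vector $(e_t\oplus u_t)_{t\in W}$ is uniform and independent of $(\Theta,\pi)$.
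\end{proof}

On the slow side, most live columns are untouched, and they hold enough entropy for all $s$ pads at once. This is the only place where the bound $q$ is used.

\begin{lemma}\label{lem:slow}
$\Delta\big((\Theta,\pi,Y),(\Theta,\pi,U)\big)\le s2^{-\mu}$.
\end{lemma}

\begin{proof}
The set $\Lambda$ is independent of the run. By (W3) and a union bound, the probability that more than $L/4$ live columns are touched is at most
\[
\binom{L}{L/4}\,64^{-L/4}\le2^{-L/2}.
\]

Let $B$ be either $B_{p-1}$ or $B_p$. Consider any strategy for guessing $B$ from $(\Theta,\phi,\pi_0,\pi_1)$, which together determine $\pi$. Fix $\Theta$ and $\phi$. For each value of $\pi_0$, the decision tree in the proof of Lemma~\ref{lem:product} has at most $4^{L/4}$ leaves of depth at most $L/4$. So at most $2^{3r+L/2}$ values of $(\pi_0,\pi_1)$ have at most $L/4$ touched live columns. The $L$ live bits of $B$ are uniform given $(\Theta,\phi)$, so each of these values contributes at most $2^{-L}$ to the probability of a correct guess. Averaging over $(\Theta,\phi)$ and adding the exceptional event gives
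\[
\guess(B\mid\Theta,\pi)\le2^{3r-L/2}+2^{-L/2}\le2^{3r+1-L/2}.
\]

Now fix $t\in W$, and let $V=(\Theta,\pi,Y_\tau,\dots,Y_{t-1})$. The seeds that appear in $V$ are independent of $(\Theta,\pi,X)$, and the pads that appear in $V$ have at most $(s-1)w$ bits in total. By (W2) and~\eqref{eq:chain},
\[
\guess(B_{p(t)}\mid V)\le2^{(s-1)w+3r+1-L/2}\le2^{-w-2\mu}.
\]
By (W1), the seed $z_{j(t)}$ is not used in $Y_\tau,\dots,Y_{t-1}$. The run ignores it too, so it is independent of $(B_{p(t)},V)$. Lemma~\ref{lem:hash} gives $\Delta((V,Y_t),(V,U))\le2^{-\mu}$. Replacing the entries of $Y$ by uniform strings, from last to first, proves the lemma.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Correctness and the resource bounds were shown in Section~\ref{sec:system}. It remains to compare $\Hyb_{\tau-1}$ with $\Hyb_\tau$. Let
\[
\phi^\circ=\big(c,\ (R_t)_{\tau<t\le\tau+s},\ (e_t)_{t\in W}\big),\qquad \Gamma=(\Theta,\pi,\omega,\phi^\circ).
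\]
Note that $\phi^\circ$ omits $R_\tau$.

At the end of the window, $\Gamma$ determines the adversary's knowledge, the virus's state and the slow region. It also determines the fast region, which by (W1) consists of $R_{\tau+1},\dots,R_{\tau+s}$ and $y_\tau,\dots,y_{\tau+s-1}$. From then on the two hybrids follow the same rules. These rules use only fresh coins and data that $\Gamma$ determines, including $c$, the seeds and all the strings $B_{p'}$. The final view, including what is disclosed after shutdown, is therefore the same randomized function of $\Gamma$ in both hybrids. Writing $\Gamma^b$ for $\Gamma$ in $\Hyb_{\tau-1+b}$, it suffices to bound $\Delta(\Gamma^0,\Gamma^1)$.

Run the free experiment. With $\Theta$ fixed, resample $\omega$ as in Lemma~\ref{lem:resample} with $D=D^b$, and call the result $\omega^b$. Lemma~\ref{lem:product} supplies the required product structure. Put
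\[
\widetilde\Gamma^b=(\Theta,\pi,\omega^b,\phi^\circ).
\]
Apply Lemma~\ref{lem:resample} and~\eqref{eq:conditioned} for each value of $\Theta$, and average over $\Theta$. By Lemmas~\ref{lem:fast} and~\ref{lem:slow},
\[
\Delta(\Gamma^b,\widetilde\Gamma^b)\le2s\,2^{-\mu}\qquad\text{for each }b\in\bits.
\]

The rule for drawing $\omega^b$ looks only at $(\Theta,\pi,D^b)$, and it is the same rule for both values of $b$. The pair $(V_\tau,c)$ determines $\Theta$, $\pi$, $\phi^\circ$, and every entry of $D^b$ other than entry $\tau$. That entry is $e_\tau\oplus H_c(R_\tau)$ when $b=0$, and $e_\tau\oplus u_\tau$ when $b=1$. Hence a single randomized map sends $(V_\tau,c,H_c(R_\tau))$ to $\widetilde\Gamma^0$, and sends $(V_\tau,c,u_\tau)$ to $\widetilde\Gamma^1$. By~\eqref{eq:swap}, $\Delta(\widetilde\Gamma^0,\widetilde\Gamma^1)\le2^{-\mu}$. Altogether,
\[
\Delta(\Gamma^0,\Gamma^1)\le(4s+1)\,2^{-\mu}\le2^{-\lambda}.
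\]
Summing over $\tau$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Use the same hybrids and windows, with $Y_t=Z_{j(t)}$ and $y_t=e_t$. Let $\Theta$ consist of the adversary's coins and the blocks written before round $\tau$. It determines the entire run before the window. Take $\omega=Z$, keep $\phi$ and $D^b$ as before, and let $\pi=\pi_2$.

The free run does not depend on $\omega$, however many cells the virus reads. So the level sets of $\pi$ are products, and by (W1) the vector $Y$ is exactly uniform given $(\Theta,\pi)$. A window meets at most two sweeps, so $\pi$ has at most $2^{3r}$ values for each $\Theta$. This gives $\guess(R_t\mid V_t)\le2^{3r-N}=2^{-w-2\mu}$, and Lemma~\ref{lem:fast} follows as before.

The preceding proof now bounds $\Delta(\Gamma^0,\Gamma^1)$ by $2^{-\lambda}$. Since $\Gamma$ contains $Z$, this bound applies to the pair $(Z,\mathrm{view})$. In the last hybrid, the view is independent of $Z$.
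\end{proof}

\end{document}
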